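# The VC Dimension of the Choquet Integral on Graded and Binary Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholding the Choquet integral of $m$ attributes yields a monotone nonlinear classifier. Hüllermeier and Fallah Tehrani showed that the VC dimension of these classifiers lies between $\binom{m}{\lfloor m/2\rfloor}$ and $2^m$, and that it is at least $\binom mk$ for $k$-additive measures with $k\le m/2$. We ask for its true value, and for its dependence on the scale of the attributes. For $k$-additive measures the answer is exactly $\sum_{j=1}^k\binom mj$, and four attribute levels suffice to attain it. Our main result concerns binary attributes, where monotonicity is a serious constraint. There we prove that the VC dimension is
$$(1-o(1))\,\min\Big\{\sum_{j=1}^k\binom mj,\ \binom m{\lfloor m/2\rfloor}\Big\},$$
uniformly in $k$.

## 1 Introduction

The Choquet integral is attractive in machine learning because it captures interactions between attributes while remaining monotone in each of them. The price is an exponential number of parameters. In practice, one therefore works with $k$-additive measures, which allow interactions among at most $k$ attributes. The parameters are also tied together by many monotonicity constraints, so counting them need not reveal the flexibility of the model.

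Hüllermeier and Fallah Tehrani [1] measured this flexibility by the Vapnik–Chervonenkis (VC) dimension; see also [2]. By shattering one layer of the Boolean cube, they obtained the lower bound $\Omega(2^m/\sqrt m)$, and $\binom mk$ in the $k$-additive case with $k\le m/2$. They noted the upper bound $2^m$ and asked whether their estimate could be tightened. Later work established the same lower bound for the Sugeno integral [3], and exponential growth for preferences based on Choquet expected utility [4]. We know of no published improvement of the bounds in [1].

This paper determines how the VC dimension depends on $k$. If the attributes take four or more equally spaced values, a short perturbation argument gives the exact answer. On binary attributes, the setting of the construction in [1], there are two obstructions: the number of parameters and the size of the largest antichain. We show that, asymptotically, there is no other. This improves the bound $\binom mk$ by a factor that reaches order $\sqrt{m/\ln m}$. It also shows that the capacity saturates when $m/2-k$ falls to about $\frac12\sqrt{m\ln m}$.

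Sections 2 and 3 fix notation for the integral and the classifiers. Section 4 translates shattering into linear algebra. The results are stated and proved in Section 5, and Section 6 discusses what remains open.

## 2 The Discrete Choquet Integral

### 2.1 Fuzzy Measures and Polynomials

Let $X=\{1,\dots,m\}$. A *fuzzy measure* is a monotone set function $\mu:2^X\to[0,1]$ with $\mu(\emptyset)=0$ and $\mu(X)=1$. We identify subsets of $X$ with points of $\{0,1\}^m$. Every set function is then a unique multilinear polynomial, whose coefficients form its Möbius transform.

For $1\le k\le m$, let $V_k$ be the space of set functions of degree at most $k$. We call $\mu$ *$k$-additive* if $\mu\in V_k$, so that lower orders are included. We write
$$B(m,k)=\dim V_k=\sum_{j=0}^k\binom mj,\qquad W=\binom m{\lfloor m/2\rfloor}.$$
The sum of the coordinates of a vector $u$ is denoted by $|u|$.

### 2.2 The Integral

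For a set function $f$ and $x\in[0,1]^m$, put
$$\hat f(x)=\int_0^1 f(\{i: x_i>a\})\,da .$$
This expression is linear in $f$ and agrees with $f$ on $\{0,1\}^m$. The Choquet integral with respect to a fuzzy measure is $\mathcal C_\mu(x)=\hat\mu(x)$.

## 3 Classification with the Choquet Integral

Let $\mathcal H_k$ consist of the classifiers
$$x\mapsto \mathbb I\big(\mathcal C_\mu(x)>\beta\big),$$
where $\mu$ is a $k$-additive fuzzy measure and $\beta\in[0,1]$. The class in the main theorem of [1] is $\mathcal H_m$. Restricting instances to $[0,1]^m$ does not affect the VC dimension, because finitely many non-negative instances can be scaled down together with the thresholds.

Call $p\in V_k$ *admissible* if it is strictly increasing under inclusion and $p(\emptyset)<0<p(X)$. The admissible functions form an open convex cone in $V_k$. Each of them gives a classifier $\mathbb I(\hat p>0)$ in $\mathcal H_k$, with
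$$\mu=\frac{p-p(\emptyset)}{p(X)-p(\emptyset)},\qquad \beta=\frac{-p(\emptyset)}{p(X)-p(\emptyset)} .$$

## 4 The VC Dimension

**Definition 1.** *A finite set $\mathcal D$ of instances is shattered by $\mathcal H_k$ if every labeling $\mathcal D\to\{0,1\}$ is produced by a member of $\mathcal H_k$. For a scale $S\subseteq[0,1]$, we write $VC(\mathcal H_k,S)$ for the largest size of a shattered subset of $S^m$.*

Our classifiers are monotone, so a shattered set is an antichain in the coordinatewise order. The following criterion says more.

**Lemma 1.** *Suppose the functionals $f\mapsto\hat f(x)$, $x\in\mathcal D$, are linearly independent on $V_k$ and all vanish at some admissible $p\in V_k$. Then $\mathcal H_k$ shatters $\mathcal D$. The converse holds if $|\mathcal D|\ge2$.*

*Proof.* By independence, some $f\in V_k$ has any prescribed values $\hat f(x)=\pm1$ on $\mathcal D$. For small $\eta>0$, the function $p+\eta f$ is admissible and produces these signs.

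Conversely, let $\mathcal D$ be shattered and $|\mathcal D|\ge2$. A labeling with a positive label is produced by some $(\mu,\beta)$ with $\beta<1$. For small $\eta>0$, the admissible function $\mu(A)-\beta-\eta(m+1-|A|)$ produces it with strict signs. The antichain $\mathcal D$ does not contain $(1,\dots,1)$, so $|A|-m+\eta$ does the same for the all-negative labeling.

The image of the admissible cone in $\mathbb R^{\mathcal D}$ thus meets every open orthant. Hence it lies in no closed half-space bounded by a hyperplane through the origin. It therefore spans $\mathbb R^{\mathcal D}$ and, being convex, contains the origin. ∎

In particular, for every scale $S$,
$$VC(\mathcal H_k,S)\le B(m,k)-1. \tag{1}$$

For a finite set $E\subset\mathbb R^n$, let $h(E,d)$ be the dimension of the space of functions on $E$ given by polynomials of degree at most $d$. This is the *Hilbert function* of $E$. It equals the rank of the evaluations at points of $E$ on these polynomials, and it is zero for $d<0$. By Lemma 1,
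$$VC(\mathcal H_k,\{0,1\})\ge h(Z,k)\quad\text{if an admissible }p\in V_k\text{ vanishes on }Z\subseteq\{0,1\}^m. \tag{2}$$

## 5 The VC Dimension of the Choquet Integral

### 5.1 Graded Attributes

Let $S_\ell=\{0,1/\ell,\dots,1\}$.

**Theorem 1.** *For $1\le k\le m$ and $\ell\ge3$,*
$$VC(\mathcal H_k,[0,1])=VC(\mathcal H_k,S_\ell)=\sum_{j=1}^k\binom mj .$$
*In particular, the unrestricted Choquet integral has VC dimension $2^m-1$. With three levels, $VC(\mathcal H_m,S_2)=2^m-\lceil m/2\rceil$.*

*Proof.* Let $\ell\ge2$. Instances $x\in S_\ell^m$ correspond to chains $A_1\subseteq\dots\subseteq A_\ell$, with $\hat f(x)=\frac1\ell\sum_i f(A_i)$. The function $p(A)=|A|-m/\ell$ is admissible, and $\hat p$ vanishes on the chains with $\sum_i|A_i|=m$. Let $K$ be the space of all $f\in V_k$ for which $\hat f$ vanishes on these chains. By Lemma 1, the VC dimension is at least $B(m,k)-\dim K$.

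Let $f\in K$. Taking all but two sets empty shows that $f(A)+f(A')$ is constant over the pairs $A\subseteq A'$ with $|A|+|A'|=m$. For $a<m/2$, the inclusion graph between the sets of sizes $a$ and $m-a$ is connected. For $a=m/2$, we have $A=A'$. It follows that $f(A)=\varphi(|A|)$ for some $\varphi$, and that $\sum_{i=1}^\ell\varphi(a_i)=0$ whenever non-negative integers $a_i$ sum to $m$.

If $\ell\ge3$, compare $(a+1,0,m-a-1)$ and $(a,1,m-a-1)$, both padded with zeros. This gives $\varphi(a+1)-\varphi(a)=\varphi(1)-\varphi(0)$ for $0\le a<m$. So $\varphi$ is affine, and $f$ is a multiple of $p$. Together with (1), this proves the first claim.

If $\ell=2$, then $\varphi(a)=-\varphi(m-a)$, and so $\dim K\le\lceil m/2\rceil$. For the matching upper bound, let $\mathcal H_m$ shatter $\mathcal D\subseteq S_2^m$, where $|\mathcal D|\ge2$, and let $p$ now be the admissible function supplied by Lemma 1. Each chain in $\mathcal D$ satisfies $p(A_1)=-p(A_2)$. Hence the functionals of $\mathcal D$ vanish at $\psi\circ p$ for every odd function $\psi$. Along a maximal chain, $p$ takes at least $m$ distinct non-zero values, and so at least $\lceil m/2\rceil$ distinct non-zero absolute values. The functions $\psi\circ p$ form a space of at least this dimension, whence $|\mathcal D|\le2^m-\lceil m/2\rceil$. ∎

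### 5.2 Binary Attributes

We now state the main result.

**Theorem 2.** *There is a sequence $\varepsilon_m\to0$ such that, for all $1\le k\le m$,*
$$(1-\varepsilon_m)\min\{B(m,k)-1,\,W\}\ \le\ VC(\mathcal H_k,\{0,1\})\ \le\ \min\{B(m,k)-1,\,W\}.$$

For $k\le m/2$, one layer of the cube has Hilbert function at most $\binom mk$. We therefore need an antichain that is spread over many layers and is still almost as large as the middle layer. Polynomial functions on layers, and on antichains defined by a linear equation, were studied in [5, 6]. Our antichain is defined by a nonlinear equation.

**Proposition 1.** *For large $m$, there are a set $Z\subseteq\{0,1\}^m$ and an integer $\kappa'$ such that*
$$B(m,\kappa')=(1+o(1))W,\qquad h(Z,\kappa')\ge(1-o(1))W,$$
*and an admissible polynomial of degree $k_0=O(\sqrt m\,\ln^9m)$ vanishes on $Z$.*

The proposition is proved in Section 5.4.

*Proof of Theorem 2.* The upper bound follows from (1) and Sperner's theorem [7], by which an antichain in $\{0,1\}^m$ has at most $W$ elements.

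For $k<k_0$, the bound of [1] suffices. Indeed, (2) with $p(A)=|A|-k$ gives the lower bound
$$\binom mk\ge\Big(1-\frac{k}{m-k+1}\Big)B(m,k)=(1-o(1))B(m,k).$$

For $k\ge k_0$, we apply (2) to the set $Z$ of Proposition 1. If $k\ge\kappa'$, then $h(Z,k)\ge(1-o(1))W$. For $k<\kappa'$, it is enough to show that $h(Z,k)/B(m,k)$ is non-increasing in $k$.

This follows from a standard argument. Order the monomials by degree and then lexicographically. Call a monomial *standard* if it is not, on $Z$, a linear combination of smaller ones. Standard monomials are multilinear, their divisors are standard, and exactly $h(Z,k)$ of them have degree at most $k$. If $s_j$ of them have degree $j$, double counting gives $(j+1)s_{j+1}\le(m-j)s_j$. Thus $s_j/\binom mj$ is non-increasing, and so is the weighted average $h(Z,k)/B(m,k)$. ∎

*Remark 1.* For $k=\lfloor am\rfloor$ with $0<a<1/2$, Theorem 2 improves $\binom mk$ by the asymptotic factor $(1-a)/(1-2a)$. Where $B(m,k)$ first reaches $W$, the factor is $\Theta(\sqrt{m/\ln m})$.

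*Remark 2.* For $k=\lfloor m/2-a\sqrt{m\ln m}\rfloor$ with $a>0$ fixed, we have $B(m,k)=m^{1/2-2a^2+o(1)}W$. The VC dimension on binary attributes is therefore $(1-o(1))W$ if $a<1/2$, and $o(W)$ if $a>1/2$.

### 5.3 Two Lemmas on Polynomials

We use the following form of Dunkl's decomposition [8, Theorem 3.6, Lemma 3.7, Corollary 3.9]. For $0\le j\le n/2$, let $\mathcal U_{n,j}$ be the span of all products of $j$ differences $x_i-x_{i'}$ over disjoint pairs from $n$ variables. Then $\dim\mathcal U_{n,j}=\binom nj-\binom n{j-1}$, and restriction is an isomorphism
$$\bigoplus_{j\le\min(a,n-a)}\mathcal U_{n,j}\ \longrightarrow\ \mathbb R^{\{x\in\{0,1\}^n:\,|x|=a\}} . \tag{3}$$
The spaces with $j>\min(a,n-a)$ clearly vanish on this layer.

Split $X$ into $r\ge3$ *blocks* of sizes $n_1,\dots,n_r$, and let $u(x)\in\mathbb Z^r$ list the numbers of ones of $x$ in the blocks. For a set $Y$ of such vectors and an integer vector $j$ with $0\le j_b\le n_b/2$, put
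$$Y_j=\{u\in Y: j_b\le u_b\le n_b-j_b\text{ for all }b\},\qquad M_j=\prod_b\dim\mathcal U_{n_b,j_b}.$$

**Lemma 2.** *Let $Z=\{x\in\{0,1\}^m:u(x)\in Y\}$.*

*(a) We have $|Z|=\sum_jM_j|Y_j|$ and $h(Z,d)\ge\sum_jM_j\,h(Y_j,d-|j|)$.*

*(b) Suppose $Y$ is an antichain in a box $J=J_1\times\dots\times J_r$, where each $J_b$ consists of $a$ consecutive integers and $a$ is odd. Then a strictly increasing set function of degree at most $ra$ vanishes on $Z$.*

*Proof.* (a) Choose bases of the spaces $\mathcal U_{n_b,j_b}$. Multiplying across blocks gives $M_j$ polynomials $f$ of *type* $j$, each of degree $|j|$. By (3), on the fiber over $u\in Y$, those whose type satisfies $u\in Y_j$ form a basis of all functions, and the others vanish. This gives the formula for $|Z|$. It also shows that $\sum_f f(x)g_f(u(x))$ vanishes on $Z$ only if $g_f$ vanishes on $Y_j$ for each $f$ of type $j$. Letting $g_f$ range over the polynomials of degree at most $d-|j|$ gives the inequality.

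(b) Take a large constant $K$. Define $P$ on $J$ to be $0$ on $Y$, to be $|u|+K$ strictly above an element of $Y$, and to be $|u|-K$ elsewhere. Then $P$ is strictly increasing on $J$. Interpolate it by a polynomial of degree at most $r(a-1)$.

Put $\omega_b(z)=\prod_{i\in J_b}(z-i)$. As $a$ is odd, $\omega_b$ increases by at least $1$ along each unit step of $\mathbb Z$ not contained in $J_b$. Consider
$$P(u)+K_1|u|\sum_b\omega_b(u_b)^2+K_2\sum_b\omega_b(u_b)$$
on the finite grid $\prod_b\{0,\dots,n_b\}$. It vanishes on $Y$ and has degree at most $ra$. Along steps within $J$, it increases because $P$ does. If $u_b$ increases within $J_b$ while another coordinate lies outside its interval, the second term increases by at least $K_1$ and the third is unchanged. Along every remaining step, the third term increases by at least $K_2$. Choose first $K_1$ and then $K_2$ large, and substitute $u=u(x)$. ∎

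The next lemma says that a random set which overloads no subset in expectation has almost full rank once the degree is raised a little. Its proof adapts ideas from contention resolution for matroids. The successive removal of points follows Feldman, Svensson and Zenklusen [9]. Inequality (4) is a version of the bicriterion inequality of Alon et al. [10], who combined it with that method, and we prove it by Talagrand's induction [11].

A *$q$-grid* is a translate of the standard partition of $\mathbb Z^r$ into cubes with $q$ points per side.

**Lemma 3.** *Let $Y$ be a random subset of a finite set $E\subset\mathbb Z^r$ whose intersections with the cubes of a $q$-grid are mutually independent. Let $0<\varepsilon<1$ and $\gamma=1-\varepsilon$ satisfy $\gamma^r\le\varepsilon^2$. If $\gamma\,\mathbf E|Y\cap A|\le h(A,d)$ for all $A\subseteq E$, then*
$$\mathbf E\,h(Y,d+2rq)\ge\gamma^4\,\mathbf E|Y| .$$

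*Proof.* We begin with a general inequality. Let $T=(T_1,\dots,T_n)$ be independent random subsets of $E$. Obtain $T'$ by emptying each entry independently with probability $\varepsilon$. Let $\mathcal B$ be a family of tuples that is closed under emptying entries and has $\mathbf P(T\in\mathcal B)>0$. Let $\delta(T')$ be the least number of entries of $T'$ that must be emptied to reach $\mathcal B$. Then
$$\mathbf E\,\gamma^{-\delta(T')}\le1/\mathbf P(T\in\mathcal B). \tag{4}$$

This is trivial for $n=0$. For the induction step, put $b_A=\mathbf P((T_1,\dots,T_{n-1},A)\in\mathcal B)$ and $z_A=b_A/b_\emptyset\in[0,1]$. Given $T'_n=A$, we may keep or empty the last entry. By induction, the conditional expectation is at most
$$b_\emptyset^{-1}\min\{1/z_A,\,1/\gamma\}\le b_\emptyset^{-1}\big(1+(1-z_A)/\gamma\big).$$
With $\eta=\mathbf E(1-z_{T_n})$, the left side of (4) is thus at most $(1+\eta)/b_\emptyset$. Since $\mathbf P(T\in\mathcal B)=b_\emptyset(1-\eta)$, (4) follows.

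Now discard from $E$ the points that occur in $Y$ with probability zero. Form $Y'$ from $Y$ by retaining each cube independently with probability $\gamma^2$. Form $Y''$ from $Y'$ in the same way, with probability $\gamma$. Say that $y$ is *$d$-separated* from a set if some polynomial of degree at most $d$ vanishes on that set but not at $y$.

Let $\emptyset\ne A\subseteq E$. Choose $h(A,d)\ge1$ points of $A$ with independent evaluations in degree $d$. Those that are not $d$-separated from $Y'\cap A$ have evaluations in the span of the evaluations on $Y'\cap A$. Their expected number is therefore at most $\mathbf E|Y'\cap A|\le\gamma h(A,d)$. So some $y\in A$ is $d$-separated from $Y'\cap A$ with probability at least $\varepsilon$.

Let $Q$ be the cube containing $y$. Consider the event that $y$ is $d$-separated from $(Y''\cap A)\setminus Q$ after the deletion of at most $r$ further cubes. By (4) and Markov's inequality, it has probability at least $1-\gamma^r/\varepsilon\ge\gamma$. It is independent of the event $y\in Y''$.

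Each cube other than $Q$ is covered by $q$ coordinate hyperplanes that miss $y$, and $Q\setminus\{y\}$ is covered by $r(q-1)$ such hyperplanes. Multiply the separating polynomial by their equations. We find that, with probability at least $\gamma^4\mathbf P(y\in Y)$, the point $y$ belongs to $Y''$ and is $(d+2rq)$-separated from $(Y''\cap A)\setminus\{y\}$. Call this a success.

Starting from $A=E$, repeatedly select such a point $y$ and remove it from $A$. This orders $E$ deterministically. The separating polynomials of the successful points have a triangular evaluation matrix on these points, with non-zero diagonal. Hence $h(Y,d+2rq)$ is at least the number of successes. ∎

### 5.4 Construction of the Antichain

We now prove Proposition 1. Coarse regions of the cube receive disjoint bands of layers. Each region is then cut into small cells, and each cell selects one layer of its band at random. Margins between regions and between cells make the result an antichain. Most of the work goes into verifying the hypothesis of Lemma 3.

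Throughout, $m$ is large and $L=\ln m$. All estimates are uniform in the other variables. We use the de Moivre–Laplace estimate
$$\binom n{n/2+a}=(1+o(1))\,2^n\sqrt{2/(\pi n)}\;e^{-2a^2/n}\qquad(|a|\le n^{0.6}). \tag{5}$$
We also use Hoeffding's inequality [12]: a sum of $n$ independent $[0,1]$-valued variables deviates from its mean by at least $a$ in a given direction with probability at most $e^{-2a^2/n}$.

**Step 1: Parameters.** Let $\kappa$ be the least integer with $B(m,\kappa)\ge W$, and put $t=m/2-\kappa$. By (5), the $\lfloor\sqrt m\rfloor$ binomial coefficients just below $m/2-\frac14\sqrt{mL}$ sum to $m^{3/8-o(1)}W$. Together with Hoeffding's inequality and $W\ge2^m/(m+1)$, this gives
$$\tfrac14\sqrt{mL}\le t\le\sqrt{mL}.$$

If $|i-m/2|=O(\sqrt{mL})$, then (5) shows that the $\lfloor\sqrt{m/L}\rfloor$ coefficients preceding $\binom mi$ are all $\Omega(\binom mi)$. So $B(m,i)/B(m,i-1)=1+O(\sqrt{L/m})$. As $B(m,\kappa-1)<W$, we obtain
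$$B(m,\kappa')=(1+o(1))W\quad\text{whenever }\kappa'=\kappa+O(\sqrt m/L). \tag{6}$$

Put $c=201$, $\rho=\lceil L^{16}\rceil$, $r=c\rho$, and
$$R=\lceil\sqrt m\,L^{-0.2}\rceil,\quad s=\lceil\sqrt m\,L^{-0.4}\rceil,\quad \Delta=\lceil\sqrt m\,L^{-7}\rceil,\quad q=\lceil\sqrt m\,L^{-17}\rceil .$$
Split $X$ into $r$ blocks whose sizes $n_b$ differ by at most one. Collect the blocks into $c$ *groups* of $\rho$ blocks each. Group $g$ has $N_g=(1+o(1))m/c$ coordinates.

For a vector $u$ of block counts, let $w(u)\in\mathbb Z^c$ be the vector of group counts, and put $\xi_b=u_b-n_b/2$. Let $F_w$ be the set of $x\in\{0,1\}^m$ with group counts $w$, so that $|F_w|=\prod_g\binom{N_g}{w_g}$.

Call $u$ *regular* if the following two conditions hold:

- $|\xi_b|\le\Delta$ for every block $b$.
- For every group and every real $a$, the number of blocks of the group with $\xi_b\le a$ is within $L^9$ of its expectation under a uniform $x\in\{0,1\}^m$.

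Call $x$ *typical* if $u(x)$ is regular and, in every initial segment of every block, the number of ones is within $\Delta$ of half the length. By Hoeffding's inequality and a union bound over $O(m)$ events,
$$\#\{x:\ x\text{ is not typical}\}\le2^me^{-\Omega(L^2)}. \tag{7}$$

**Step 2: Regions and bands.** Partition the space $\mathbb Z^{c-1}$ of vectors $\bar w=(w_2,\dots,w_c)$ by an $R$-grid. A *tile* is a cube of this grid on which $|w_g-N_g/2|\le\sqrt m\,L^{0.1}$ for all $g\ge2$. The *levels* are the $s$ consecutive integers starting at $\lfloor m/2\rfloor$. Say that $w$ *lies over* a tile $C$ if $\bar w\in C$ and $|w|$ is a level. In that case, $|w_g-N_g/2|=O(\sqrt m\,L^{0.1})$ holds for $g=1$ as well.

Let $f_C$ be the minimum of $|F_w|$ among the $w$ lying over $C$. These vectors differ by $O(R)$ in each coordinate, so (5) gives, for all of them,
$$|F_w|=(1+o(1))f_C,\qquad e^{-O(L^{0.2})}\le f_C\,m^{c/2}2^{-m}\le O(1). \tag{8}$$
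By Chebyshev's inequality, all but $o(W)$ points of the layer $\lfloor m/2\rfloor$ have $\bar w$ in a tile. Hence
$$(1-o(1))W\le\sum_CR^{c-1}f_C\le W. \tag{9}$$

Define
$$\Lambda_C=\lfloor sR^{c-1}f_C/W\rfloor,\qquad\Lambda=\max_C\Lambda_C .$$
By (8), $\min_C\Lambda_C\to\infty$ and $\Lambda=O(\sqrt m\,L^{-40})$. By (9), $\sum_C\Lambda_C\le s$. We can thus give each tile $C$ a *band* of $\Lambda_C$ consecutive levels, with different bands disjoint.

The *core* of $C$ consists of those $\bar w\in C$ for which $\bar w+(s,\dots,s)\in C$. It contains a fraction $1-o(1)$ of the tile. Let $U$ be the set of block count vectors $u$ such that, for some tile $C=C(u)$, the vector $\bar w(u)$ is in the core of $C$ and $|u|$ is in the band of $C$. Give each $x$ with $u=u(x)\in U$ the weight $1/\Lambda_{C(u)}$. By (8) and (9), the total weight is $(1+o(1))W$.

**Step 3: The random antichain.** Given a $q$-grid in $\mathbb Z^r$, call $u$ *interior* if $u+(\Lambda,\dots,\Lambda)$ lies in the same cube as $u$. For a uniformly translated grid, a given $u$ fails to be interior with probability at most $r\Lambda/q=O(L^{-7})$. Fix a grid for which the non-interior vectors carry weight $o(W)$. By (7) and (8), the irregular vectors also carry weight $o(W)$. Let $E$ be the set of regular interior vectors in $U$.

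Group counts vary by less than $rq<s$ within a cube. Points in different cores differ by more than $s$ in some coordinate. So all points of $E$ in one cube have the same tile.

For every cube $Q$ meeting $E$, choose a level $\ell_Q$ uniformly from the band of this tile, independently of the other cubes. Put
$$Y=\bigcup_Q\{u\in E\cap Q:|u|=\ell_Q\},\qquad Z=\{x:u(x)\in Y\}.$$
Then
$$\mathbf P(u\in Y)=1/\Lambda_{C(u)}\quad(u\in E),\qquad \mathbf E|Z|\ge(1-o(1))W. \tag{10}$$

Every outcome $Y$ is an antichain. To see this, let $u\le v$ both belong to $Y$. Since $|v|-|u|<s$ and $\bar w(u)$ lies in a core, they have the same tile. Hence $|v|-|u|<\Lambda$. Since $u$ is interior, they lie in the same cube. Thus $|u|=|v|$, and $u=v$.

**Step 4: An auxiliary set of full rank.** We will compare $Y$ with another random set $I$, which need not be an antichain. Let $\pi$ consist of independent uniform orderings of the blocks of each group. Cut each ordered group into *early* and *late* blocks, where either part may be empty. For any vector $u$ of block counts, define
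$$\sigma^\pi(u)=\min_{\text{cuts}}\Big(\sum_{b\text{ early}}u_b+\sum_{b\text{ late}}(n_b-u_b)\Big)=m-|u|+2\min_{\text{cuts}}\sum_{b\text{ early}}\xi_b . \tag{11}$$
This is a block version of the number of matched pairs in the bracketing of Greene and Kleitman [13].

Let $\mathcal A=\{0,\dots,s-1\}\times\{0,\dots,R-1\}^{c-1}$, and choose $z\in\mathcal A$ uniformly and independently of $\pi$. Label each level $\ell$ by $(\ell+z_1)\bmod s$. For $g\ge2$, label each value $a$ of the $g$th group count by $(a+z_g)\bmod R$.

For $u\in E$, let $\alpha(u)\in\mathcal A$ list the labels of $|u|,w_2(u),\dots,w_c(u)$. For fixed $u$, this vector is uniform on $\mathcal A$. For fixed $z$, it determines $w(u)$: the first label determines the level and hence the tile, and the others determine the position in the tile. Put
$$\kappa_1=\kappa+\lceil4c\sqrt m/L\rceil,\qquad I=\{u\in E:\sigma^\pi(u)+|\alpha(u)|\le\kappa_1\}.$$
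In the notation of Lemma 2, we claim that, for every $j$,
$$h(I_j,\kappa_1-|j|)=|I_j|. \tag{12}$$

Given $u\in I_j$, choose cuts attaining (11). Let $P_u(v)$ be the product of the following polynomials in $v$:

- $|v|-\ell$, for each level $\ell$ with label less than $\alpha_1(u)$;
- $w_g(v)-a$, for each $g\ge2$ and each value $a$ of $w_g$ on $C(u)$ with label less than $\alpha_g(u)$;
- $\binom{v_b-j_b}{u_b-j_b}$, for each early block $b$;
- $\binom{n_b-j_b-v_b}{n_b-j_b-u_b}$, for each late block $b$.

Its degree is $|\alpha(u)|+\sigma^\pi(u)-|j|\le\kappa_1-|j|$, and $P_u(u)\ne0$.

Suppose $v\in I_j\setminus\{u\}$ and $P_u(v)\ne0$. The first two kinds of factors force $\alpha(v)\ge\alpha(u)$ lexicographically. If equality holds, then $w(v)=w(u)$. The binomial factors force $v_b\ge u_b$ on early blocks and $v_b\le u_b$ on late blocks. So, in each ordered group, every prefix sum of $v$ is at least that of $u$, and at least one prefix sum in some group is larger.

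Order $I_j$ first by $\alpha$ and then by the total of all prefix sums. The matrix $(P_u(v))$ is now triangular with non-zero diagonal, which proves (12).

**Step 5: Every point is likely enough to lie in $I$.** We show that, uniformly in $u\in E$,
$$\mathbf P(u\in I)\ge(1-o(1))/\Lambda_{C(u)} . \tag{13}$$
Fix $u$, and write $w=w(u)$ and $C=C(u)$. We first prove such a bound for some regular vector with the same group counts, and then transfer it to $u$.

Fix $\pi$. For $x\in F_w$, read group $g$ as a binary word, with the blocks in the order $\pi$. Let $\sigma_g^*(x)$ be the minimum, over all cuts of this word, of the number of ones before the cut plus the number of zeros after it. Cuts inside blocks are allowed here.

View the word as a walk with steps $+1$ for ones and $-1$ for zeros. Then $\sigma_g^*\le i$ means that the walk goes as low as $i-N_g+w_g$. For $i\le\min(w_g,N_g-w_g)$, the reflection principle shows that exactly $\binom{N_g}i$ words with $w_g$ ones have this property. Hence the number of pairs of such a word and an integer $0\le\alpha_g<s$ with $\sigma_g^*+\alpha_g=i$ is
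$$\binom{N_g}i-\binom{N_g}{i-s}.$$
Since $t\ge\frac14\sqrt{mL}$, this formula applies to all $0\le i\le N_g/2-t/(2c)$. In this range, the ratio of its second term to its first is at most
$$\big(i/(N_g-i)\big)^s\le e^{-\Omega(st/m)}=o(1).$$

As $s\le R$, the number of pairs $(x,\alpha)\in F_w\times\mathcal A$ with $\sum_g\sigma_g^*(x)+|\alpha|\le\kappa$ is therefore at least
$$(1-o(1))\sum_{\substack{i_1+\dots+i_c\le\kappa\\ 0\le i_g\le N_g/2-t/(2c)}}\ \prod_g\binom{N_g}{i_g}\ \ge\ (1-o(1))B(m,\kappa).$$
For the last inequality, take a uniform point of any layer at or below $\kappa$. Its count in group $g$ has mean at most $N_g/2-tN_g/m$ and variance at most $m$. By Chebyshev's inequality, it exceeds $N_g/2-t/(2c)$ with probability $O(1/L)$.

By (7), only $o(W)$ of these pairs have an atypical $x$, because $|\mathcal A|\le m^c$. For typical $x$, moving each cut to the start of its block gives $\sigma^\pi(u(x))\le\sum_g\sigma_g^*(x)+2c\Delta$. Averaging over $\pi$ and $x$, we find a regular $u'$ with $w(u')=w$ and
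$$\mathbf P\big(\sigma^\pi(u')+|\alpha|\le\kappa+2c\Delta\big)\ge\frac{(1-o(1))W}{|F_w|\,sR^{c-1}}\ge\frac{1-o(1)}{\Lambda_C}, \tag{14}$$
where $\alpha$ is uniform on $\mathcal A$ and independent of $\pi$.

To pass from $u'$ to $u$, consider one group. Sort its $\rho$ values $\xi_b$ for $u$, do the same for $u'$, and let $\delta_1,\dots,\delta_\rho$ be the differences between the two sorted lists. Then $\sum_i\delta_i=0$ and $|\delta_i|\le2\Delta$. Writing $\xi'_b$ for the values belonging to $u'$, regularity gives
$$\sum_i|\delta_i|=\int_{-\Delta}^{\Delta}\big|\#\{b:\xi_b\le a\}-\#\{b:\xi'_b\le a\}\big|\,da\le4\Delta L^9 .$$
Hence $\sum_i\delta_i^2\le8\Delta^2L^9=O(mL^{-5})$.

Apply the same uniform permutation to both sorted lists, independently for each group. This couples two uniform orderings, $\pi$ for $u$ and $\pi'$ for $u'$. Exponential moments of sums sampled without replacement are at most those of sums sampled with replacement [12, Theorem 4], so Bernstein's inequality applies. A given prefix sum of the permuted $\delta_i$ thus exceeds $a=\sqrt m/L$ in absolute value with probability at most
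$$2\exp\Big(-\frac{a^2}{2\sum_i\delta_i^2+4\Delta a/3}\Big)\le e^{-\Omega(L^3)}.$$

By (11) and a union bound over the $r$ prefixes,
$$\sigma^\pi(u)\le\sigma^{\pi'}(u')+2c\sqrt m/L$$
outside an event of probability $e^{-\Omega(L^3)}=o(1/\Lambda_C)$. Since $\Delta\le\sqrt m/L$, (14) now implies (13).

**Step 6: Conclusion.** By (10) and (13), there is an $\varepsilon=o(1)$ such that $\gamma=1-\varepsilon$ satisfies $\mathbf P(u\in I)\ge\gamma\,\mathbf P(u\in Y)$ for all $u\in E$. We may take $\varepsilon\ge1/L$, so that $\gamma^r\le\varepsilon^2$. For every $j$ and every $A\subseteq E_j$, (12) gives
$$\gamma\,\mathbf E|Y\cap A|\le\mathbf E|I\cap A|\le h(A,\kappa_1-|j|).$$
So Lemma 3 applies to each $Y_j\subseteq E_j$. Put $\kappa'=\kappa_1+2rq=\kappa+O(\sqrt m/L)$. By Lemma 2(a) and (10),
$$\mathbf E\,h(Z,\kappa')\ge\sum_jM_j\,\mathbf E\,h(Y_j,\kappa'-|j|)\ge\gamma^4\sum_jM_j\,\mathbf E|Y_j|=\gamma^4\,\mathbf E|Z|\ge(1-o(1))W.$$
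Fix an outcome that attains this bound. By (6), $B(m,\kappa')=(1+o(1))W$.

The antichain $Y$ consists of regular vectors, so it lies in a box with $2\Delta+3$ points per side. By Lemma 2(b), a strictly increasing $p$ of degree at most $r(2\Delta+3)=O(\sqrt m\,L^9)$ vanishes on $Z$. As $|Z|\ge2$, we must have $p(\emptyset)<0<p(X)$. Thus $p$ is admissible, and Proposition 1 is proved. ∎

### 5.5 Small Orders of Additivity

For small $k$, the case most often used in applications, the error term in Theorem 2 can be removed.

**Theorem 3.** *If $m\ge2k^2+3k$, then $VC(\mathcal H_k,\{0,1\})=\sum_{j=1}^k\binom mj$.*

*Proof.* Write instances as $(x,y)$, where $y$ consists of $k$ blocks of $k$ coordinates and $x$ has $n\ge k^2+3k$ coordinates. Let $G(y)$ be the sum, over the blocks, of the product of the variables in the block. Put $\theta=k^2+2k$ and
$$p=|x|+|y|+G(y)-\theta .$$
This polynomial is admissible and has degree $k$. By (1) and (2), it suffices to show that every $F\in V_k$ vanishing on the zeros of $p$ is a scalar multiple of $p$.

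Let $f$ run through bases of $\mathcal U_{n,0},\dots,\mathcal U_{n,k}$. By (3), these functions are independent on each of the layers $k,\dots,n-k$, of which there are more than $k$. So, for $k'\le k$, the functions $f(x)|x|^i$ with $\deg f+i\le k'$ are independent. There are $B(n,k')$ of them, so they form a basis of the functions of $x$ of degree at most $k'$. Consequently,
$$F=\sum_ff(x)\sum_i(\theta-|x|-|y|)^i\,g_{f,i}(y),$$
where $g_{f,i}$ is multilinear of degree at most $k-\deg f-i$.

For each $y$, the zeros of $p$ form a whole layer in $x$, and this layer lies between $k$ and $n-k$. Hence $\sum_iG^ig_{f,i}=0$ on the $y$-cube for every $f$.

Fix an $f$ for which some $g_{f,i}$ is non-zero, and take the largest such $i$. Then $i\ge1$. Choose a monomial of $g_{f,i}$ of maximal degree $d\le k-i$. It misses at least $i$ blocks. Multiply it by all variables of $i$ such blocks. The resulting monomial has degree $ik+d$ and, as $d<k$, contains no other whole block. Its coefficient in the multilinear form of $G^ig_{f,i}$ is therefore $i!$ times the original coefficient.

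The terms with smaller index have degree at most $ik-(i-1)-\deg f$. Cancellation thus requires $i=1$, $d=0$ and $\deg f=0$. So only the constant $f$ occurs, $g_{f,1}$ is constant, and $g_{f,0}=-g_{f,1}G$. This means that $F$ is a scalar multiple of $p$. ∎

## 6 Concluding Remarks

On four or more equally spaced attribute levels, the VC dimension of the Choquet integral equals the number of its free parameters, counting the threshold. This answers the question raised in [1]. On binary attributes, the same holds asymptotically until the number of parameters reaches Sperner's bound. Below that point, the order of additivity controls the worst-case capacity, and monotonicity gives no first-order reduction.

The exact value on binary attributes is given by Theorem 3 for $m\ge2k^2+3k$, and it equals $W$ for $k\ge\lfloor m/2\rfloor$ by [1] and Sperner's theorem. Between these ranges, we have determined it only asymptotically. The constants in Section 5.4 have not been optimized, and the convergence they give is very slow. It would be interesting to find the true rate, as well as the largest $k$ for which the conclusion of Theorem 3 holds.

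## References

1. E. Hüllermeier and A. Fallah Tehrani. On the VC-dimension of the Choquet integral. In *Proceedings IPMU 2012*. Springer, 2012.
2. A. Fallah Tehrani, W. Cheng, K. Dembczyński, and E. Hüllermeier. Learning monotone nonlinear models using the Choquet integral. *Machine Learning*, 89(1):183–211, 2012.
3. S. Abbaszadeh and E. Hüllermeier. Machine learning with the Sugeno integral: The case of binary classification. arXiv:2007.03046, 2020.
4. P. Basu and F. Echenique. On the falsifiability and learnability of decision theories. *Theoretical Economics*, 15:1279–1305, 2020.
5. R.P. Anstee, L. Rónyai, and A. Sali. Shattering news. *Graphs and Combinatorics*, 18:59–73, 2002.
6. G. Hegedüs and L. Rónyai. A note on linear Sperner families. arXiv:1702.00569, 2017.
7. E. Sperner. Ein Satz über Untermengen einer endlichen Menge. *Mathematische Zeitschrift*, 27(1):544–548, 1928.
8. Y. Filmus and E. Mossel. Harmonicity and invariance on slices of the Boolean cube. arXiv:1507.02713, version of January 2019.
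9. M. Feldman, O. Svensson, and R. Zenklusen. Online contention resolution schemes. In *Proceedings SODA 2016*. SIAM, 2016.
10. N. Alon, N. Gravin, T. Pollner, A. Rubinstein, H. Wang, S.M. Weinberg, and Q. Zhang. A bicriterion concentration inequality and prophet inequalities for $k$-fold matroid unions. arXiv:2411.11741, 2024.
11. M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81:73–205, 1995.
12. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
13. C. Greene and D.J. Kleitman. Strong versions of Sperner's theorem. *Journal of Combinatorial Theory, Series A*, 20:80–88, 1976.
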